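# Best Pairs & Alternating Projections: Local Convergence for All Intersecting Semi-algebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating projections is the basic method for the *best pair* problem. We prove that for any two closed semi-algebraic sets in $\mathbb R^d$, every run started sufficiently near a point of their intersection converges, at a polynomial or linear rate. No transversality or regularity is needed. The proof rests on a new inequality: along a bounded sequence of projections onto finitely many such sets, the squared displacement is at most a constant times the sum of the squared steps. If the sets are also star-shaped about a common point, it gives convergence from every starting point and for every order of projections. For robust PCA with exact projections, we obtain local convergence near every exact decomposition, both for GoDec and for the non-inertial best pair iteration with any step size in $]0,2[$. For disjoint semi-algebraic sets, convergence can fail even when every projection along the run is unique.

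## 1 Introduction

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be non-empty closed sets. Their best pair problem is
$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\|x-y\|^2. \tag{1}$$
Minimizing over each variable in turn gives the method of *alternating projections*:
$$z_0\in\mathcal X,\qquad z_{2k+1}\in P_{\mathcal Y}(z_{2k}),\qquad z_{2k+2}\in P_{\mathcal X}(z_{2k+1}), \tag{2}$$
where $P$ denotes the set of nearest points. The gap $\Delta_k:=\|z_{k+1}-z_k\|$ is non-increasing. When the sets intersect, the first question is whether a run started near $\mathcal X\cap\mathcal Y$ converges.

Robust principal component analysis (RPCA) shows why this matters for singular sets. Given $A\in\mathbb R^{m\times n}$, one seeks $A=S+L$ with $\operatorname{rank}L\le r$ and $S$ *$\alpha$-sparse*, meaning that at most a fraction $\alpha$ of each row and column is non-zero. With exact projections and this notion of sparsity, GoDec (Zhou and Tao, 2011) is (2) for the sets $\{A-S: S\text{ is }\alpha\text{-sparse}\}$ and $\{L:\operatorname{rank}L\le r\}$. If $r$ and $\alpha$ are both over-estimated, both sets are singular at the true decomposition.

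Dutta et al. (2019) cast RPCA as the best pair problem for
$$\mathcal X=\{(S,L):S+L=A\},\qquad \mathcal Y=\{(S,L):S\text{ is }\alpha\text{-sparse},\ \operatorname{rank}L\le r\}, \tag{3}$$
and proposed the inertial iteration
$$\begin{gathered}Z_{a,k}=Y_k+a_k(Y_k-Y_{k-1}),\qquad Z_{b,k}=Y_k+b_k(Y_k-Y_{k-1}),\\ Y_{k+1}\in P_{\mathcal Y}\big(Z_{a,k}-\gamma(Z_{b,k}-P_{\mathcal X}Z_{b,k})\big).\end{gathered} \tag{4}$$
Their algorithm allows $\gamma\in\,]0,2]$, and their experiments favour $\gamma=1.1$, but their convergence theorem requires $\gamma<1$. We will see that (4) without inertia is exactly (2) for two copies of the singular set $\mathcal Y$.

Existing convergence proofs for non-convex sets take one of three routes.

- They assume a form of transversality (Lewis and Malick, 2008; Lewis et al., 2009; Drusvyatskiy et al., 2015). The recent local rate of Lyu et al. (2026) for alternating minimization in RPCA similarly assumes a spectral gap and a contraction condition.
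- They allow tangency, but require one set to be regular relative to the other (Noll and Rondepierre, 2016; Noll, 2021).
- They damp or average the projections, and prove finite length using the Kurdyka–Łojasiewicz (KL) property (Attouch et al., 2010, 2013). The theorem of Dutta et al. (2019) is of this kind.

Some hypothesis is necessary: for general compact sets, (2) can have a continuum of cluster points while $\Delta_k\to0$ (Bauschke and Noll, 2013). For bounded semi-algebraic sets, Drusvyatskiy et al. (2015) showed that if the initial gap is small, every cluster point lies in $\mathcal X\cap\mathcal Y$. To our knowledge, whether the sequence itself converges has remained open.

### 1.1 Formulation and Contributions

We answer this question affirmatively. A finite length argument cannot do so, because even the subsequence $(z_{2k})$ can have infinite length (Section 3). We prove instead that
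$$\|z_l-z_k\|^2\le C\sum_{i=k}^{l-1}\|z_{i+1}-z_i\|^2, \tag{5}$$
with $C$ independent of the number of steps. Square summability of the steps then suffices for convergence.

- **A displacement inequality.** Inequality (5) holds, in any bounded region, for projections in any order onto finitely many closed semi-algebraic sets (Theorem 2.2).
- **Convergence guarantees.** Alternating projections between two such sets converge locally at every point of their intersection (Theorem 2.5). Projections onto any finite number of them converge globally if the sets are star-shaped about a common point (Theorem 2.4).
- **Application to RPCA.** With exact projections, GoDec and the non-inertial form of (4), for every $\gamma\in\,]0,2[$, converge locally near every exact decomposition (Corollary 2.6).
- **Failure for disjoint sets.** With a positive gap, the iterates can circle a continuum of best pairs forever, although each projection along the run is unique (Theorem 3.1).

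For linear subspaces, (5) is due to Kirchheim et al. (2009). It quantifies the convergence theorem of Práger (1960); see also Amemiya and Ando (1965). Our proof combines Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994) with the point-removal argument of Young (1936). Following iterates near strata of different dimensions is also central to recent work on the subgradient method (Lai and Song, 2025; Chzhen and Schechtman, 2026).

### 1.2 Notations

Norms are Euclidean, or Frobenius for matrices, unless marked otherwise. A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We write $\iota_{\mathcal C}$ for the function equal to $0$ on $\mathcal C$ and $+\infty$ elsewhere, $\partial$ for the limiting subdifferential, and $\operatorname{Lip}(v)$ for the Lipschitz constant of $v$. A vector is *normal to $\mathcal C$ at $y$* if it equals $\lambda(u-y)$ for some $\lambda\in\mathbb R$ and some $u$ with $y\in P_{\mathcal C}(u)$. All results hold for every choice among tied nearest points, unless a choice is specified.

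## 2 Projection methods on semi-algebraic sets

Fix closed semi-algebraic sets $\mathcal C_1,\dots,\mathcal C_p\subset\mathbb R^d$ and a closed ball $B$. The following definition accommodates plain, relaxed and inertial steps.

**Definition 2.1.** A sequence $(z_i)$ in $B$ is a *normal sequence with sizes* $(\epsilon_i)$ if each step is a finite sum
$$z_{i+1}-z_i=\sum_h\nu_h,\qquad \sum_h\|\nu_h\|\le\epsilon_i,$$
where each $\nu_h$ is normal to one of the sets at a point $y_h\in B$ with $\|y_h-z_i\|\le\epsilon_i$.

A sequence of projections that stays in $B$ is normal, with $\epsilon_i=\|z_{i+1}-z_i\|$.

**Theorem 2.2 (Displacement inequality).** *There is a constant $C$, depending only on $\mathcal C_1,\dots,\mathcal C_p$ and $B$, such that every normal sequence satisfies*
$$\|z_l-z_k\|^2\le C\sum_{i=k}^{l-1}\epsilon_i^2\qquad\text{for all }k<l.$$
*In particular, the sequence converges if $\sum_i\epsilon_i^2<+\infty$.*

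The proofs for this section are in the supplementary material.

**Remark 2.3.**

- No descent property is assumed, and the sets need not intersect.
- The exponent $2$ cannot be increased (Section 3).

### 2.1 Global convergence

A set is *star-shaped about $c$* if it contains the segment from $c$ to each of its points.

**Theorem 2.4 (Global convergence).** *Let $\mathcal C_1,\dots,\mathcal C_p$ be non-empty, closed, semi-algebraic and star-shaped about a common point. Take any $z_0\in\mathbb R^d$, any indices $i_k$, and any $\lambda_k$ in a compact subinterval of $]0,2[$. Then*
$$z_{k+1}=z_k+\lambda_k(y_k-z_k),\qquad y_k\in P_{\mathcal C_{i_k}}(z_k),$$
*converges, and its limit lies in every set that is used infinitely often.*

The theorem applies to any finite family of closed semi-algebraic cones, such as low-rank, sparse, non-negative and Hankel matrices. For such constraints, it gives convergence of the whole sequence in the composite projection method of Cadzow (1988).

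### 2.2 Local convergence

**KL property.** Let $\mathcal X,\mathcal Y$ be closed and semi-algebraic, and put
$$\Phi(x,y):=\|x-y\|^2+\iota_{\mathcal X}(x)+\iota_{\mathcal Y}(y).$$
We use the following result of Bolte et al. (2007). If a semi-algebraic function $f$ has closed domain and is continuous on it, then near each critical point $\bar u$ there are $c>0$ and $\theta\in[0,1[$ such that $\operatorname{dist}(0,\partial f(u))\ge c|f(u)-f(\bar u)|^\theta$ whenever $f(u)\ne f(\bar u)$.

The zeros of $\Phi$ are critical points. By compactness, for each closed ball $B$ there are $c>0$, $\delta\in\,]0,1]$ and $\theta\in[\frac12,1[$ such that
$$\operatorname{dist}\big(0,\partial\Phi(x,y)\big)\ge c\,\|x-y\|^{2\theta} \tag{6}$$
for all $x\in\mathcal X\cap B$ and $y\in\mathcal Y\cap B$ with $\|x-y\|\le\delta$.

**Theorem 2.5 (Local convergence).** *Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be non-empty closed semi-algebraic sets and let $R>0$. Let $\theta$ be an exponent in (6) for the ball of radius $R+2$ about the origin. There are $\delta,C>0$ such that every sequence (2) with $\|z_0\|\le R$ and $\operatorname{dist}(z_0,\mathcal Y)\le\delta$ satisfies the following.*

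1. *It converges to a point $z^\star\in\mathcal X\cap\mathcal Y$, and $\|z_k-z^\star\|\le C\Delta_k^{2-2\theta}$ for all $k$.*
2. *The convergence is R-linear if $\theta=\frac12$. Otherwise $\|z_k-z^\star\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Consequently, every sequence (2) that has a cluster point in $\mathcal X\cap\mathcal Y$ converges to that point.*

These rates have the same dependence on $\theta$ as those of Attouch et al. (2010) for the damped method.

**Application to RPCA.** The next result needs no incoherence, spectral gap or identification of the support. The parameters $r$ and $\alpha$ may both be over-estimated.

**Corollary 2.6.** *Fix $A$, $r$, $\alpha$ and $\gamma\in\,]0,2[$. Let $\mathcal X,\mathcal Y$ be as in (3), and let all projections be exact.*

1. *For each $R>0$ there is $\delta>0$ with the following property. If $Y_0=(S_0,L_0)\in\mathcal Y$, $\|Y_0\|\le R$ and $\|A-S_0-L_0\|\le\delta$, then GoDec and iteration (4) with $a_k=b_k=0$ each converge to a point of $\mathcal X\cap\mathcal Y$, at a polynomial or linear rate.*
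2. *Let $a_k\equiv a\in[0,1[$ and let $(b_k)$ be bounded. A bounded sequence (4) converges to a point of $\mathcal X\cap\mathcal Y$ whenever*
$$\sum_k\big(\|Y_{k+1}-Y_k\|^2+\operatorname{dist}(Y_k,\mathcal X)^2\big)<+\infty.$$

**Remark 2.7.**

- Part 2 is conditional. We do not establish its summability hypothesis for the choice $\gamma=1.1$, $a_k=b_k=\frac12$ of Dutta et al. (2019), and we do not treat the approximate sparse projection used in their experiments.
- For three or more semi-algebraic sets that are not star-shaped, we leave local convergence of cyclic projections open.

## 3 Examples

Both examples use the sequence defined by $t_0=1$ and
$$t_k=t_{k+1}+2t_{k+1}^3.$$
Here $t_{k+1}$ is the unique minimizer of $s\mapsto(s-t_k)^2+s^4$. The sequence decreases to $0$, and $t_{k+1}^{-2}-t_k^{-2}\to4$. Hence $t_k^2\sim1/(4k)$.

**Convergence with infinite length.** Take
$$\mathcal X=\{(s,\pm s^2,0):s\in\mathbb R\},\qquad \mathcal Y=\{(t,0,\pm t^2):t\in\mathbb R\}.$$
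The squared distance between two such points is $(s-t)^2+s^4+t^4$, whatever the signs. So there is a run of (2) in which $z_k$ has first coordinate $t_k$ and the sign flips at each return to a set. It converges to $0$, but $\|z_{k+2}-z_k\|\ge t_k^2$. Thus $(z_{2k})$ has infinite length.

Moreover, $\|z_k\|\asymp k^{-1/2}$ and $\Delta_k\asymp k^{-1}$. For $q>2$ this gives $\sum_{i\ge k}\Delta_i^q=o(\|z_k\|^q)$, so (5) fails with $q$ in place of $2$.

**Divergence for disjoint sets.** Theorem 2.5 does not extend to best pairs at positive distance, and ties along the run are not the only obstruction.

**Theorem 3.1.** *There are disjoint compact semi-algebraic sets $\mathcal X,\mathcal Y$ and a sequence (2) such that:*

1. *every projection along the sequence is unique;*
2. *$\|z_{k+2}-z_k\|\to0$ and $\Delta_k\to\operatorname{dist}(\mathcal X,\mathcal Y)$;*
3. *the cluster points of $(z_{2k})$ form an embedded circle.*

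*Proof.* Let $\mathcal D=[-1,1]\times\{\xi\in\mathbb C:|\xi|=1\}\subset\mathbb R^3$. Put $g(s,t)=2st+\mathrm i(t^2-s^2)$, so that $|g(s,t)|=s^2+t^2$. Define the polynomial
$$E\big((s,\xi),(t,\zeta)\big)=(s-t)^2+s^4+t^4+\Big(s^2+t^2-\operatorname{Re}\big(\bar\xi\zeta\,g(s,t)\big)\Big).$$
It is symmetric in its two arguments, and the last bracket is non-negative on $\mathcal D\times\mathcal D$.

Given $(t_k,\xi_k)$, the unique minimizer of $E(\cdot,(t_k,\xi_k))$ on $\mathcal D$ is $(t_{k+1},\xi_{k+1})$, where
$$\xi_{k+1}=\xi_ke^{\mathrm i\psi_k},\qquad \psi_k=\arg g(t_{k+1},t_k)\in\,]0,\pi/2[.$$
We have $\sin\psi_k=(t_k^2-t_{k+1}^2)/(t_k^2+t_{k+1}^2)\sim1/(2k)$. Therefore $\psi_k\to0$ and $\sum_k\psi_k=+\infty$. The even iterates accumulate exactly on the circle $\{s=0\}$, while $E$ tends to its minimum value $0$.

It remains to realize $E$ as a squared distance. Since $E$ is a polynomial, $E(u,u')=-\langle\varphi(u),\chi(u')\rangle$ for some polynomial maps $\varphi,\chi$. For a large constant $H$, set
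$$\begin{aligned}x(u)&=\big(\varphi(u),\ u,\ \sqrt{H-\|\varphi(u)\|^2-\|u\|^2},\ 0,\ 0\big),\\ y(u)&=\big(\chi(u),\ 0,\ 0,\ u,\ \sqrt{H-\|\chi(u)\|^2-\|u\|^2}\big).\end{aligned}$$
These are smooth semi-algebraic embeddings of $\mathcal D$, and $\|x(u)-y(u')\|^2=2H+2E(u,u')$. Take $\mathcal X=x(\mathcal D)$ and $\mathcal Y=y(\mathcal D)$. ∎

# Supplementary Material

Section A proves Theorem 2.2. Section B deduces the global convergence theorem. Section C proves the local convergence theorem and its application to RPCA.

## A Proof of the displacement inequality

We divide $B$ into smooth pieces, called strata. Near a stratum, each step is orthogonal to suitable tangent vector fields up to a quadratic error. Motion along the stratum is therefore controlled by the squared steps and by oscillations at smaller scales. We bound those oscillations by induction, from the highest-dimensional strata downwards.

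### A.1 Lipschitz stratifications

A *stratification* of $B$ is a chain of closed semi-algebraic sets
$$\emptyset=\Sigma^{-1}\subset\Sigma^0\subset\dots\subset\Sigma^d=B$$
such that each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold. The connected components of these differences are the *strata*. Let $T_z$ be the tangent space at $z$ to the stratum containing $z$. A vector field $v$ on a subset of $B$ is *tangent* if $v(z)\in T_z$ throughout its domain.

We use the existence of Lipschitz stratifications (Parusiński, 1994; Nguyen and Valette, 2016), in the vector field form given by Parusiński (1988).

**Theorem A.1.** *Given finitely many closed semi-algebraic subsets of $B$, there are a stratification with $\Sigma^0\ne\emptyset$ and a constant $C_*\ge1$ with the following properties. Each given subset is a union of strata. If $j\ge1$ and $W$ is compact with $\Sigma^{j-1}\subset W\subset\Sigma^j$, then every $L$-Lipschitz tangent field on $W$ extends to a $C_*L$-Lipschitz tangent field on $\Sigma^j$.*

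The usual statement also involves the supremum of the field on the lowest non-empty $\Sigma^j$. Adding a single point to the given family makes this set $\Sigma^0$, where tangent fields vanish.

Fix such a stratification for the sets $\mathcal C_i\cap B$.

**Lemma A.2.** *There are $\Lambda\ge1$ and an integer $N\ge|\Sigma^0|$ with the following properties. Let $j\ge1$, $q\in\Sigma^j\setminus\Sigma^{j-1}$ and $\rho=\operatorname{dist}(q,\Sigma^{j-1})$. Let $\pi$ be the orthogonal projection onto $T_q$.*

1. *For each unit vector $e\in T_q$, there is a tangent field $v$ on $B$ with $v(q)=e$ and $\operatorname{Lip}(v)\le\Lambda/\rho$.*
2. *There is a set $F$ of at most $N$ points such that every $w\in\Sigma^j$ with $\|w-q\|\le\rho/(9\sqrt d\,\Lambda)$ satisfies $\operatorname{dist}(w,F)\le2\|\pi(w-q)\|$.*

*Proof.* The field equal to $0$ on $\Sigma^{j-1}$ and to $e$ at $q$ is tangent and $(1/\rho)$-Lipschitz. Extend it successively to $\Sigma^j,\dots,\Sigma^d$. This proves part 1 with $\Lambda=C_*^d$.

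Apply part 1 to an orthonormal basis of $T_q$, and let $G(z)$ be the $d\times j$ matrix of the resulting fields. Put $r_0=\rho/(3\sqrt d\,\Lambda)$ and
$$Q=\{z\in\Sigma^j:\|z-q\|\le r_0\}.$$
This is a compact subset of the manifold $\Sigma^j\setminus\Sigma^{j-1}$. On $Q$ we have $\|G(z)-G(q)\|_{\rm op}\le\frac13$. Hence the columns of $G(z)$ form a basis of $T_z$, and
$$\|\pi\xi\|\ge\tfrac12\|\xi\|\qquad(z\in Q,\ \xi\in T_z). \tag{7}$$
So $\pi$ restricted to $\Sigma^j$ is a local diffeomorphism at each point of $Q$.

Let $F=Q\cap(q+T_q^\perp)$. Its points are isolated in $\Sigma^j\cap(q+T_q^\perp)$. The number of connected components of an affine section of a fixed semi-algebraic set is uniformly bounded (Bochnak et al., 1998). Thus $|F|\le N$ for some $N$ independent of $q$ and $j$.

Given $w$ as in part 2, lift the segment from $\pi w$ to $\pi q$ to a path in $\Sigma^j$ starting at $w$. While the path is in $Q$, (7) bounds its length by $2\|\pi(w-q)\|\le2r_0/3$. Since $\|w-q\|\le r_0/3$, it cannot leave $Q$. By compactness the whole segment lifts, and the path ends in $F$. ∎

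### A.2 Oscillation across scales

Fix a finite normal sequence. A vector normal to $\mathcal C_i$ at $y\in B$ is orthogonal to $T_y$, because the stratum through $y$ lies in $\mathcal C_i$. Definition 2.1 therefore gives, for every Lipschitz tangent field $v$ on $B$,
$$\|z_{i+1}-z_i\|\le\epsilon_i,\qquad |\langle z_{i+1}-z_i,v(z_i)\rangle|\le\operatorname{Lip}(v)\,\epsilon_i^2. \tag{8}$$

A *window* is an integer interval $I=[k,l]$, and its *steps* are $k,\dots,l-1$. Windows are *non-overlapping* if they share no step. Put
$$\operatorname{diam}I=\max_{i,i'\in I}\|z_i-z_{i'}\|,\qquad \omega(I)=\sum_{i=k}^{l-1}\epsilon_i^2.$$
For $s>0$, let $n_s(I)$ be the largest number of non-overlapping subwindows of $I$ with diameter at least $s$. Define
$$V(I)=2\int_0^\infty n_s(I)\,s\,ds.$$
This quantity is finite, and $V(I)\ge(\operatorname{diam}I)^2$. For non-overlapping subwindows $J$ of $I$ we have $\sum_JV(J)\le V(I)$, and likewise for $\omega$. Our goal is the bound $V(I)\le C\omega(I)$.

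**Lemma A.3.** *For every Lipschitz tangent field $v$ on $B$ and every window $I=[k,l]$,*
$$|\langle z_l-z_k,v(z_k)\rangle|\le\operatorname{Lip}(v)\big(\omega(I)+2V(I)\big).$$

*Proof.* Let $\sigma_h=\sup\{s>0:n_s(I)\ge h\}$, with $\sup\emptyset=0$. Then $V(I)=\sum_{h\ge1}\sigma_h^2$.

To a partition $k=i_0<\dots<i_m=l$, associate the sum
$$\sum_{h=0}^{m-1}\langle z_{i_{h+1}}-z_{i_h},v(z_{i_h})\rangle.$$
Removing an interior point $i_h$ changes this sum by
$$|\langle z_{i_{h+1}}-z_{i_h},\,v(z_{i_h})-v(z_{i_{h-1}})\rangle|\le\operatorname{Lip}(v)\,(\operatorname{diam}[i_{h-1},i_{h+1}])^2.$$
For $m\ge2$, the $\lfloor m/2\rfloor$ windows $[i_0,i_2],[i_2,i_4],\dots$ do not overlap. One of them therefore has diameter at most $\sigma_{\lfloor m/2\rfloor}$. Remove its middle partition point.

Repeat this from the finest partition until one interval remains. The total change is at most
$$\operatorname{Lip}(v)\sum_{m\ge2}\sigma_{\lfloor m/2\rfloor}^2=2\operatorname{Lip}(v)V(I).$$
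By (8), the initial sum has absolute value at most $\operatorname{Lip}(v)\omega(I)$. ∎

### A.3 Induction over the strata

Set
$$\eta=\frac1{40N},\qquad M=\frac\Lambda\eta,\qquad \kappa=\frac1{32\sqrt d\,M},\qquad \beta=\frac{\kappa\eta}2.$$
For a window $J$ and $0\le j\le d+1$, put
$$\rho_j(J)=\min_{i\in J}\operatorname{dist}(z_i,\Sigma^{j-1}).$$
Thus $\rho_0=+\infty$ and $\rho_{d+1}=0$. Call $J$ a *$(j,s)$-crossing* if
$$\operatorname{diam}J\ge s\qquad\text{and}\qquad\rho_j(J)\ge s/\kappa.$$
It is *minimal* if no proper subwindow has diameter at least $s$. Every $(j,s)$-crossing contains a minimal one.

**Lemma A.4.** *Let $0\le j\le d$. Every minimal $(j,s)$-crossing $J$ satisfies at least one of the following:*

- *(a) it has a step $i$ with $\epsilon_i\ge\beta s$;*
- *(b) it contains a $(j+1,\beta s)$-crossing;*
- *(c) $j\ge1$, $\operatorname{diam}J\le2s$, and $s\,\rho_j(J)\le M\big(\omega(J)+V(J)\big)$.*

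*Proof.* Write $J=[k,l]$ and assume that (a) fails. By minimality, $\operatorname{diam}J\le s+\beta s\le2s$.

Suppose first that $\operatorname{dist}(z_i,\Sigma^j)>\eta s$ for some $i\in J$. Some point of the window is at distance at least $s/2$ from $z_i$. Move from $i$ towards its index, stopping when the distance from $z_i$ first reaches or exceeds $\beta s$. The resulting subwindow has diameter at least $\beta s$. Its points lie within $2\beta s\le\eta s/2$ of $z_i$, so their distance from $\Sigma^j$ is at least $\eta s/2=\beta s/\kappa$. This gives (b).

Otherwise, choose $w_i\in\Sigma^j$ with $\|w_i-z_i\|\le\eta s$ for each $i\in J$, and put $q=w_k$. The points $w_i$ have diameter at least $(1-2\eta)s$, lie within $3s$ of $q$, and have consecutive distances at most $3\eta s$.

Suppose these points are covered by $N$ closed balls of radius $2\tau$. Shortening the chain between any two of them so that it visits each ball at most once gives
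$$(1-2\eta)s\le N(4\tau+3\eta s),\qquad\text{hence}\qquad\tau\ge8\eta s. \tag{9}$$
For $j=0$ such a cover exists with $\tau=0$, a contradiction. So $j\ge1$.

We have $\operatorname{dist}(q,\Sigma^{j-1})\ge\rho_j(J)/2\ge s/(2\kappa)$. By the choice of $\kappa$, part 2 of Lemma A.2 applies to every $w_i$. It supplies a cover with $\tau=\max_i\|\pi(w_i-q)\|$. By (9), there are $i\in J$ and a unit vector $e\in T_q$ with $\langle w_i-q,e\rangle\ge8\eta s$. Therefore
$$\langle z_i-z_k,e\rangle\ge6\eta s.$$

Let $v$ be the field from part 1 of Lemma A.2. Then $\operatorname{Lip}(v)\le2\Lambda/\rho_j(J)$ and $\|v(z_k)-e\|\le2\Lambda\kappa\eta\le\eta$. Since $\|z_i-z_k\|\le2s$, Lemma A.3 on $[k,i]$ yields
$$4\eta s\le\langle z_i-z_k,v(z_k)\rangle\le\frac{2\Lambda}{\rho_j(J)}\big(\omega(J)+2V(J)\big).$$
This proves (c). ∎

*Proof of Theorem 2.2.* Let $n_s^j(I)$ be the largest number of non-overlapping $(j,s)$-crossings in $I$, and put
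$$V^j(I)=2\int_0^\infty n_s^j(I)\,s\,ds.$$
Then $V^{d+1}=0$ and $V^0=V$. We show by downward induction that $V^j(I)\le C_j\omega(I)$ for every window $I$, with $C_j$ independent of the sequence. Start with $C_{d+1}=0$, and assume the bound for $j+1$.

For each $s$, choose $n_s^j(I)$ non-overlapping minimal $(j,s)$-crossings in $I$. Let $\mathcal J_s$ consist of those satisfying (c). Lemma A.4 gives
$$n_s^j(I)\le\#\{\text{steps }i\text{ of }I:\epsilon_i\ge\beta s\}+n_{\beta s}^{j+1}(I)+|\mathcal J_s|.$$
Put $D=(1+C_{j+1})/\beta^2$. For any integrable function $h$ with $s|\mathcal J_s|\le h(s)$, integration yields
$$V^j(I)\le D\,\omega(I)+2\int_0^\infty h(s)\,ds. \tag{10}$$
If $j=0$, then $\mathcal J_s$ is empty and we are done. Let $j\ge1$.

*Step 1: windows that are small compared with their distance from $\Sigma^{j-1}$.* We claim that
$$\operatorname{diam}I\le2\kappa\rho_j(I)\quad\Longrightarrow\quad V(I)\le(8D+1)\,\omega(I). \tag{11}$$
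We may assume $\operatorname{diam}I>0$. For $s\le\operatorname{diam}I$ we have $s/2\le\kappa\rho_j(I)$, so $n_s(I)\le n_{s/2}(I)=n^j_{s/2}(I)$. Hence $V(I)\le4V^j(I)$.

Summing (c) over $\mathcal J_s$ gives
$$s|\mathcal J_s|\le\frac{M\big(\omega(I)+V(I)\big)}{\rho_j(I)},$$
and $\mathcal J_s$ is empty for $s>2\kappa\rho_j(I)$. By (10),
$$V(I)\le4D\,\omega(I)+16\kappa M\big(\omega(I)+V(I)\big).$$
Since $16\kappa M\le\frac12$ and $V(I)$ is finite, (11) follows.

*Step 2: arbitrary windows.* Each $J\in\mathcal J_s$ has $\operatorname{diam}J\le2s\le2\kappa\rho_j(J)$. By (c) and (11),
$$s\le M(8D+2)\,\frac{\omega(J)}{\rho_j(J)}.$$
Write $r_i=\operatorname{dist}(z_i,\Sigma^{j-1})$. For $i\in J$ we have $s/\kappa\le r_i\le\rho_j(J)+2s\le2\rho_j(J)$. Summing over $J$ therefore gives
$$s|\mathcal J_s|\le h(s):=2M(8D+2)\sum_{\substack{i\text{ step of }I\\ \kappa r_i\ge s}}\frac{\epsilon_i^2}{r_i}.$$
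Step $i$ contributes only for $s\le\kappa r_i$, so $\int_0^\infty h\le2\kappa M(8D+2)\,\omega(I)$. Inequality (10) completes the induction.

Finally, $\|z_l-z_k\|^2\le V([k,l])\le C_0\,\omega([k,l])$. An infinite normal sequence with square summable sizes is therefore a Cauchy sequence. ∎

## B Proof of the global convergence

*Proof of Theorem 2.4.* Let the sets be star-shaped about $c$. The point $y_k$ is nearest to $z_k$ on the segment $[c,y_k]\subset\mathcal C_{i_k}$, so $\langle z_k-y_k,y_k-c\rangle\ge0$. It follows that $\|y_k-c\|\le\|z_k-c\|$ and
$$\|z_{k+1}-c\|^2\le\|z_k-c\|^2-\lambda_k(2-\lambda_k)\|z_k-y_k\|^2.$$
Thus all $z_k$ and $y_k$ lie in one ball, and $\sum_k\|z_k-y_k\|^2<+\infty$. The sequence is normal with sizes $\epsilon_k=2\|z_k-y_k\|$, so it converges by Theorem 2.2. Since $z_k-y_k\to0$ and the sets are closed, the limit lies in each set used infinitely often. ∎

## C Proof of the local convergence

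Let $B$ be the ball of radius $R+2$ about the origin, and take $c,\delta,\theta$ from (6). Put $f_k=\Delta_k^2$. The next lemma quantifies the decrease of the gap, in the spirit of Drusvyatskiy et al. (2015). It compares the actual projection with a damped one.

**Lemma C.1.** *If $\|z_k\|\le R+1$ and $\Delta_k\le\delta$, then*
$$f_k-f_{k+1}\ge c_1f_{k+1}^{2\theta},\qquad c_1:=c^2/8.$$

*Proof.* By symmetry, assume $x:=z_k\in\mathcal X$ and $y:=z_{k+1}\in P_{\mathcal Y}(x)$. Choose $\tilde x\in P_{\mathcal X}\big(\frac{x+y}2\big)$. This point minimizes $\|\cdot-x\|^2+\|\cdot-y\|^2$ over $\mathcal X$, so
$$\|\tilde x-x\|^2+\|\tilde x-y\|^2\le f_k.$$
In particular, $\tilde x,y\in B$ and $\|\tilde x-y\|\le\delta$.

The vector $x+y-2\tilde x$ is a proximal normal to $\mathcal X$ at $\tilde x$, and $x-y$ is a proximal normal to $\mathcal Y$ at $y$. Adding twice these vectors to the gradient of the smooth part of $\Phi$ gives
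$$\big(2(x-\tilde x),\,2(x-\tilde x)\big)\in\partial\Phi(\tilde x,y).$$
By (6), $\|x-\tilde x\|^2\ge c_1\|\tilde x-y\|^{4\theta}$. Since $\Delta_{k+1}\le\|\tilde x-y\|$, we conclude that $f_k\ge f_{k+1}+c_1f_{k+1}^{2\theta}$. ∎

*Proof of Theorem 2.5.* The gaps are non-increasing, so $\Delta_i\le\delta\le1$ for all $i$. Put $\mu=2-2\theta\in\,]0,1]$, and suppose that $\|z_i\|\le R+1$ and $f_i>0$. If $f_{i+1}\ge f_i/2$, then concavity and Lemma C.1 give
$$f_i^\mu-f_{i+1}^\mu\ge\mu f_i^{\mu-1}(f_i-f_{i+1})\ge\tfrac14\mu c_1f_i.$$
If $f_{i+1}<f_i/2$, then $f_i^\mu-f_{i+1}^\mu\ge(1-2^{-\mu})f_i$. Hence there is a constant $c_2>0$ such that
$$c_2f_i\le f_i^\mu-f_{i+1}^\mu\qquad\text{whenever }\|z_i\|\le R+1. \tag{12}$$
This also holds when $f_i=0$.

Assume that $\|z_i\|\le R+1$ for all $i\le l$. Then $z_0,\dots,z_{l+1}$ is a normal sequence in $B$ with sizes $\Delta_i$. Theorem 2.2 and (12) give, for $k\le l$,
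$$\|z_{l+1}-z_k\|\le\Big(C_0\sum_{i=k}^lf_i\Big)^{1/2}\le C\Delta_k^\mu,\qquad C:=\sqrt{C_0/c_2}. \tag{13}$$
Decrease $\delta$ so that $C\delta^\mu\le1$; this does not change $C$. Taking $k=0$ shows that $\|z_{l+1}\|\le R+1$. By induction, (12) and (13) hold along the whole sequence.

By (12), $\sum_kf_k<+\infty$, so $z_k$ converges by Theorem 2.2. Its limit lies in both closed sets. Letting $l\to\infty$ in (13) proves part 1.

If $\theta=\frac12$, Lemma C.1 gives $f_{k+1}\le f_k/(1+c_1)$. Otherwise put $\nu=2\theta-1>0$. We may assume that all $f_k$ are positive, since a zero gap makes the sequence constant from then on. The same two cases as above give
$$f_{k+1}^{-\nu}-f_k^{-\nu}\ge\min\{\nu c_1/4,\ 2^\nu-1\}.$$
Thus $f_k=O(k^{-1/\nu})$, and part 2 follows from part 1.

Finally, let $\bar z\in\mathcal X\cap\mathcal Y$ be a cluster point of any sequence (2). We have $\Delta_k\le\|z_k-\bar z\|$, hence $\|z_{k+1}-\bar z\|\le2\|z_k-\bar z\|$. So there are even iterates arbitrarily close to $\bar z$. Apply part 1 from such an iterate, with $R=\|\bar z\|+1$. ∎

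*Proof of Corollary 2.6.* The sets of $\alpha$-sparse matrices and of matrices of rank at most $r$ are closed and semi-algebraic. The GoDec sequence $A-S_0,\ L_1,\ A-S_1,\dots$ is an instance of (2), with initial gap at most $\|A-S_0-L_0\|$. Theorem 2.5 applies directly.

For (4) without inertia, write $n(Y)=Y-P_{\mathcal X}Y$, and choose $\phi\in\,]0,\pi[$ with $\cos\phi=1-\gamma$. Since $\mathcal X$ is affine, the maps
$$J_0Y=(Y,\,0),\qquad J_1Y=\big(P_{\mathcal X}Y+\cos\phi\;n(Y),\ \sin\phi\;n(Y)\big)$$
are affine isometric embeddings. They satisfy
$$\begin{aligned}\|J_0Y-J_1Y'\|^2&=\|P_{\mathcal X}Y-P_{\mathcal X}Y'\|^2+\|n(Y)\|^2+\|n(Y')\|^2-2\cos\phi\,\langle n(Y),n(Y')\rangle\\ &=\|Y'-(Y-\gamma\,n(Y))\|^2+\sin^2\!\phi\,\|n(Y)\|^2.\end{aligned}$$
The first expression is symmetric in $Y$ and $Y'$. The second shows that minimizing over $Y'\in\mathcal Y$ is one step of (4). Therefore $J_0Y_0,\ J_1Y_1,\ J_0Y_2,\dots$ is an instance of (2) for the closed semi-algebraic sets $J_0\mathcal Y$ and $J_1\mathcal Y$.

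Its initial gap is at most $\|J_0Y_0-J_1Y_0\|=\sqrt\gamma\,\|A-S_0-L_0\|$. Since $\sin\phi\ne0$, the two sets intersect in $(\mathcal X\cap\mathcal Y)\times\{0\}$. Theorem 2.5 gives a limit $(Y^\star,0)=J_0Y^\star=J_1Y^\star$, and $Y_k\to Y^\star$ at the same rate. This proves part 1.

For part 2, put $U_k=Z_{a,k}-\gamma\,n(Z_{b,k})$ and $z_k=(Y_k-aY_{k-1})/(1-a)$. Then
$$(1-a)(z_{k+1}-z_k)=(Y_{k+1}-U_k)-\gamma\,n(Z_{b,k}).$$
The first term is normal to $\mathcal Y$ at $Y_{k+1}$, and the second is normal to $\mathcal X$ at $P_{\mathcal X}Z_{b,k}$. Their norms, and the distances from these two points to $z_k$, are bounded by a constant times
$$\|Y_{k+1}-Y_k\|+\|Y_k-Y_{k-1}\|+\operatorname{dist}(Y_k,\mathcal X).$$
So $(z_k)$ is a normal sequence in a sufficiently large ball, with square summable sizes. It converges by Theorem 2.2. Since $z_k-Y_k\to0$ and $\operatorname{dist}(Y_k,\mathcal X)\to0$, the sequence $(Y_k)$ converges to a point of $\mathcal X\cap\mathcal Y$. ∎
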